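# Private Inference for Vector Autoregressions with Unit and Explosive Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a series is mean-reverting, integrated or explosive is often the first thing an analyst needs to know, yet privacy theory for time series tends to assume the answer. This paper asks what can be learned under the innovation-level differential privacy of Chen and Zhu (2026) when the guarantee must hold for every dataset and every coefficient matrix. For two Gaussian VAR($p$) models of dimension $d$ with arbitrary roots and $pd\ge2$, we determine the error exponent of the best private test up to a logarithmic factor. It is an explicit spectral divergence, in which each Fourier ordinate acts as a record protected at level $\varepsilon/(pd)$. The constants are absolute, the number of sensitive coordinates plays no role, and the logarithmic factor cannot be removed entirely. We further show that stationarity cannot be tested consistently from one Gaussian series, whereas a non-Gaussian explosive root can be detected. Unit roots and cointegrating coefficients remain privately estimable at rate $1/T$.

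*Keywords*: differential privacy; explosive root; unit root; vector autoregression; Whittle approximation.

## 1 Introduction

Many economic series are modeled with roots at or near unity. Unit roots and cointegration describe persistent shocks and long-run relations, and least squares estimates them at the unusually fast rate $1/T$ (Phillips, 1987; Stock, 1987). Mildly explosive roots are used to detect asset bubbles (Phillips and Magdalinos, 2007; Phillips et al., 2011). When a series is confidential, one would like to carry out such analyses under differential privacy (DP; Dwork et al., 2006).

For dependent data, protecting one observation may not protect the event that caused it (Kifer and Machanavajjhala, 2011). Chen and Zhu (2026) address this for vector autoregressive (VAR) models by letting neighboring datasets differ in one innovation, whose effect propagates through the system. Their analysis assumes stability, and their privacy guarantee holds on a high-probability set of datasets. A client who has not yet examined the data does not know that the system is stable. This raises a question: what can that client learn privately, and in particular, can stability itself be checked?

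A small example shows what is at stake. Let $y_t=2y_{t-1}+\xi_t$ with standard Gaussian innovations. Changing $\xi_1$ alone turns the exploding path into $-\sum_{h\ge1}2^{-h}\xi_{t+h}$. This has the law of a stationary AR(1) process with coefficient $1/2$ and innovation variance $1/4$. A private mechanism therefore cannot reliably notice the explosion. More generally, one shock can dominate every later observation, so it is not evident that any useful private mechanism exists.

Earlier work treats other settings. Canonne et al. (2019) characterize optimal private tests between two i.i.d. distributions, and their result is the closest to ours in form. Roth and Avella-Medina (2025) study dependent data with record-level and user-level neighbors. Deng and Vidyashankar (2026) calibrate noise to perturbations that a Markov process gradually forgets. Fourier perturbation (Rastogi and Nath, 2010) and all-pass filtering (McElroy et al., 2023) have been proposed as release mechanisms. Without privacy, stationary Gaussian series are well approximated by independent Fourier ordinates (Whittle, 1953; Golubev et al., 2010), but Issartel and Roueff (2026) show that this equivalence fails under local privacy. We know of no earlier analysis of innovation-level privacy with unit or explosive roots.

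This paper makes three contributions.

(i) We bound the optimal private testing error from both sides for an arbitrary pair of Gaussian VAR models. The bounds are non-asymptotic and involve no stability margin or condition number.

(ii) We construct a two-stage selection procedure that attains the upper bound and is purely private on every dataset. It retains the rate $1/T$ for a unit root and for a cointegrating vector.

(iii) For general finite-variance innovations and no unit roots, we show that exactly the law of the two-sided stationary solution is privately identifiable.

Section 2 introduces the setting and the procedure. Section 3 gives the main results, Section 4 applies them, and Section 5 concludes. Proofs are in the Appendix.

We write $[T]=\{1,\dots,T\}$ and $a\wedge b=\min(a,b)$. The conjugate transpose, pseudoinverse and adjugate of $B$ are $B^\dagger$, $B^+$ and $\operatorname{adj}B$. The expectation of $f$ under a law $\mathbb Q$ is $\mathbb Qf$. A trajectory $g=(g_1,\dots,g_T)\in\mathbb R^{dT}$ is identified with $g(z)=\sum_t g_tz^t$. For a power series $f$, the trajectory $[f]_T$ consists of its coefficients of degrees $1,\dots,T$. We set $\omega_j=2\pi j/T$, $z_j=e^{\mathrm i\omega_j}$ and $\hat g_j=T^{-1/2}g(z_j)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may vary between occurrences.

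## 2 Methodology

### 2.1 Model Setting

A client observes $y=(y_1,\dots,y_T)$ from

$$y_t=A_1y_{t-1}+\dots+A_py_{t-p}+\xi_t .$$

The presample values are arbitrary and independent of the innovations. Unless stated otherwise, the $\xi_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. Write $\theta=(A_1,\dots,A_p,\Sigma)$, let $\mathbb P_\theta$ be the law of $y$, and put

$$\mathcal A(z)=I_d-\sum_{i=1}^pA_iz^i,\qquad n=pd .$$

The model is *stable* if $\det\mathcal A$ has no zero in $|z|\le1$, and has a *unit root* if there is a zero on $|z|=1$. We place no restriction on the $A_i$.

Fix a nonempty set $\mathcal I\subset[d]$ of sensitive coordinates. If the lag polynomial is $\mathcal B$, adding $v$ to the innovation at time $s$ adds

$$[z^s\mathcal B(z)^{-1}v]_T$$

to the trajectory. We call this an *impulse* whenever $s\in[T]$, $v$ is supported on $\mathcal I$, and $\mathcal B$ is any real VAR($p$) lag polynomial. We also count any change of $y_1$ alone as an impulse. This is automatic when $\mathcal I=[d]$, and otherwise a mechanism can comply with it by discarding $y_1$.

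**Definition 1.** A mechanism $M$ is *$(\varepsilon,\delta)$-private on $\mathcal I$* if

$$\mathbb P\{M(y+g)\in S\}\le e^\varepsilon\,\mathbb P\{M(y)\in S\}+\delta$$

for all trajectories $y$, impulses $g$ and measurable sets $S$.

Apart from the convention on $y_1$, this is Definition 1 of Chen and Zhu (2026), required for every value of the unknown coefficients. Throughout, $0<\varepsilon\le1$ and $\gamma=\varepsilon/n$.

### 2.2 A Spectral Divergence

Define

$$\Omega_\theta(\omega)=\mathcal A(e^{\mathrm i\omega})^\dagger\,\Sigma^{-1}\mathcal A(e^{\mathrm i\omega}).$$

For a stable model this is the inverse spectral density, up to normalization. Let $\mathbb Q_\theta$ be the *Whittle law* on $\mathbb R^{dT}$. Under it, the ordinates $\hat y_j$, $0\le j\le T/2$, are independent centered Gaussian vectors with covariances $\Omega_\theta(\omega_j)^+$. They are real for $j\in\{0,T/2\}$ and circularly symmetric complex otherwise.

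Consider two models $\theta_0,\theta_1$, and abbreviate their subscripts to $0,1$. Let $\mathcal J$ be the set of integers $0<j<T/2$ at which both $\Omega_0(\omega_j)$ and $\Omega_1(\omega_j)$ are nonsingular. Each $\det\mathcal A$ is a nonzero real polynomial of degree at most $n$, so at most $n$ indices are excluded in total.

For $j\in\mathcal J$, let $\mu_{j1},\dots,\mu_{jd}\in(-1,1)$ be the eigenvalues of $(\Omega_0+\Omega_1)^{-1}(\Omega_1-\Omega_0)$ at $\omega_j$. Put $\bar h_j=(\sum_i\mu_{ji}^2)^{1/2}$ and $h_j=1\wedge\bar h_j$, and define

$$\Lambda=\sum_{j\in\mathcal J}\min\Big(h_j^2,\ \frac{\varepsilon}{pd}\,h_j\Big),\qquad L=\log\frac{2+\Lambda}{\gamma},\qquad \rho(\theta_0,\theta_1)=\frac\Lambda L .$$

We group the informative frequencies into bands

$$\mathcal J_0=\{j:h_j>\gamma/2\},\qquad \mathcal J_l=\{j:2^{-l-1}\gamma<h_j\le2^{-l}\gamma\},\quad l\ge1 .$$

### 2.3 Private Selection among Models

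Let $\Theta$ be a finite family of models. The procedure has two stages.

- **Stage I: Pairwise Separation.** For each pair of models, we construct two sets of typical trajectories that are many impulses apart. This stage uses no data.
- **Stage II: Private Selection.** We score each model by the distance from the data to its typical sets, and select a model at random according to the scores.

It is convenient to enlarge the class of impulses. Let $\mathcal G_k$ be the closure of the set of sums of $k$ trajectories of the form

$$[z^su(z)/q(z)]_T,\qquad s\in[T],\quad q(0)=1,\quad\deg q\le2n,\quad\deg u<2n. \tag{1}$$

Here $q$ is a real polynomial and $u$ has coefficients in $\mathbb R^d$. These sets are symmetric and increasing, with $\mathcal G_0=\{0\}$ and $\mathcal G_k+\mathcal G_m\subset\mathcal G_{k+m}$. Since $\mathcal B^{-1}=\operatorname{adj}\mathcal B/\det\mathcal B$, every impulse lies in $\mathcal G_1$.

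For Stage I, fix an unordered pair $\{\theta_0,\theta_1\}$ with $\Lambda>0$. Let $k=\lfloor c_0\rho/\varepsilon\rfloor$, where $c_0$ is the absolute constant in Lemma 5. Lemma 3 provides a matrix polynomial $N$ with $N^\dagger N=\Omega_0\operatorname{adj}(\Omega_0+\Omega_1)\,\Omega_1$ on the unit circle. For $h_j>0$, whiten the ordinates by

$$x_j=\tau_jN(z_j)\hat y_j,\qquad \tau_j^2=\frac{h_j/\bar h_j}{\det(\Omega_0+\Omega_1)(\omega_j)} .$$

Let $D_j$ be the covariance of $x_j$ under $\mathbb Q_0$ minus its covariance under $\mathbb Q_1$, and let $U_j=(h_j\wedge\gamma)D_j/h_j$. For each nonempty band, let $x_{(l)}$ stack the $x_j$, and let $U_{(l)}$ and $D_{(l)}$ be the corresponding block-diagonal matrices.

Lemma 4 provides a family $\mathcal P_l$ of low-rank orthogonal projections of $\mathbb C^{\mathcal J_l}$ whose ranges capture all perturbations in $\mathcal G_k$. A projection $\Pi$ acts on stacked vectors as $\Pi\otimes I_d$, and $\Pi^\perp=I-\Pi$. For $\boldsymbol\Pi=(\Pi_l)\in\prod_l\mathcal P_l$, define

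$$F_{\boldsymbol\Pi}(y)=\sum_l x_{(l)}^\dagger\Pi_l^\perp U_{(l)}\Pi_l^\perp x_{(l)} .$$

The typical sets are

$$G(\theta_i,\theta_{1-i})=\big\{y:\ |F_{\boldsymbol\Pi}(y)-\mathbb Q_iF_{\boldsymbol\Pi}|\le\Lambda/4\ \text{ for all }\boldsymbol\Pi\big\},\qquad i=0,1 .$$

**Algorithm 1** (Private Selection at Stage II).

1. For $\theta,\theta'\in\Theta$, compute $s_{\theta,\theta'}(y)=k(\theta,\theta')\wedge\inf\{m\ge0:y\in G(\theta,\theta')+\mathcal G_m\}$. Set it to zero if $\Lambda=0$.
2. Set $S_\theta(y)=\max_{\theta'}s_{\theta,\theta'}(y)$.
3. Output $\hat\theta=\theta$ with probability proportional to $\exp\{-\varepsilon S_\theta(y)/2\}$.

Stage II is the exponential mechanism of McSherry and Talwar (2007). Distance-based scores follow Asi and Duchi (2020) and Hopkins et al. (2023), and selection from pairwise comparisons follows Birgé (2006) and Bun et al. (2019). The new ingredient is Stage I.

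## 3 Theoretical Analysis

Let $\mathsf{Err}$ be the infimum of the sum of the two error probabilities over tests of $\theta_0$ against $\theta_1$ that are $(\varepsilon,\delta)$-private on $\mathcal I$.

### 3.1 Error Bounds for Gaussian Models

**Theorem 1 (Lower bound).** *Suppose $pd\ge2$. If $M$ is $(\varepsilon,\delta)$-private on some nonempty $\mathcal I$, then for all $\theta_0,\theta_1$ and $S$,*

$$\mathbb P_0(M\in S)\le e^{C(\varepsilon+\Lambda)}\big\{\mathbb P_1(M\in S)+\delta/\varepsilon\big\}^{1/4}.$$

**Theorem 2 (Upper bound).** *For all $p,d\ge1$, Algorithm 1 is $(\varepsilon,0)$-private on $[d]$. For every $\theta\in\Theta$ and $x>0$,*

$$\mathbb P_\theta\{\rho(\theta,\hat\theta)\ge2x\}\le C\sum_{\theta'\in\Theta:\ \rho(\theta,\theta')\ge x}e^{-c\rho(\theta,\theta')} .$$

Together these give the main result.

**Corollary 1 (Optimal testing error).** *Suppose $pd\ge2$. For all $\theta_0,\theta_1$, $T$ and nonempty $\mathcal I$,*

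$$c\,e^{-C\Lambda}-\delta/\varepsilon\ \le\ \mathsf{Err}\ \le\ C\,e^{-c\Lambda/L}.$$

*If $\varepsilon,p,d$ are fixed, $\delta\to0$, and the two models vary arbitrarily with $T$, then $\mathsf{Err}\to0$ if and only if $\sum_jh_j^2\to\infty$.*

The divergence has a direct interpretation. An ordinate with $h_j\le\gamma$ contributes its non-private information $h_j^2$. A more informative ordinate contributes only $\gamma h_j$, as an independent record protected at level $\gamma$ would. The level is $\varepsilon/(pd)$ because a bounded number of impulses can approximate any combination of $pd$ sinusoids, even with one sensitive coordinate.

Since $\Lambda\le\varepsilon T/(2pd)$, a small testing error requires $T\gtrsim pd/\varepsilon$ when $\delta\ll\varepsilon$, however different the two models are. In the other direction, $L$ depends on $T$ only through $\Lambda$. Any fixed error level is attained once $\Lambda$ is a large enough multiple of $\log(2pd/\varepsilon)$.

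Some loss in the upper bound is unavoidable.

**Proposition 1.** *Let $d=1$, $p=2$ and $T=2^R$ with an integer $R\ge3$. For white noise with variance $1$ against white noise with variance $4$, we have $\Lambda\asymp\varepsilon T$ and*

$$\mathsf{Err}\ge1-\frac{C(\varepsilon+\delta)T}{\log\log T}.$$

Take $\delta=0$ and let $\varepsilon T$ be a small multiple of $\log\log T$. Then $L\asymp\log T$ and $\mathsf{Err}\ge1/2$. Hence $L$ in Corollary 1 cannot be replaced by a quantity of order $o(\log L)$. The reason is that the mechanism must protect windowed sinusoids at all time scales at once.

### 3.2 Identification under General Innovations

In this subsection the innovations are i.i.d. with mean zero and finite variance. If there is no unit root, then $\mathcal A(z)^{-1}=\sum_{h\in\mathbb Z}\Psi_hz^h$ on the unit circle, with geometrically decaying coefficients. We call $y_t^\circ=\sum_{h\in\mathbb Z}\Psi_h\xi_{t-h}$ the *stationary solution*. For an unstable model it involves future innovations.

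**Theorem 3 (Identification).** *Fix $\varepsilon$ and two such VAR($p$) models without unit roots, and let $\mathcal I=[d]$.*

*(a) If their stationary solutions have the same law, then every $(\varepsilon,\delta)$-private $M$ satisfies*

$$\mathbb P_0(M\in S)\le e^{2p\varepsilon}\{\mathbb P_1(M\in S)+\delta/\varepsilon\}$$

*for all $T$ and $S$. This needs privacy only for the impulses of these two models.*

*(b) Otherwise there are $(\varepsilon,0)$-private tests whose error probabilities tend to zero as $T\to\infty$.*

## 4 Applications to Nonstationary Series

In this section $\varepsilon,p,d$ are fixed and $\mathcal I=[d]$. The word "private" without parameters means $(\varepsilon,0)$-private.

### 4.1 Testing Stationarity

Reflecting roots in the unit circle preserves the autocorrelations of a stationary autoregression (Brockwell and Davis, 1991), whereas non-Gaussian linear processes generally reveal the direction of time (Weiss, 1975). Theorem 3 turns these classical facts into statements about exploding paths.

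**Corollary 2.** *(a) Suppose an $(\varepsilon,\delta)$-private test rejects with probability at most $\alpha$ under every stable Gaussian VAR($p$). Then its power against any Gaussian VAR($p$) without unit roots is at most $e^{2p\varepsilon}(\alpha+\delta/\varepsilon)$, for every $T$.*

*(b) A scalar explosive AR(1) with non-Gaussian, centered, finite-variance innovations can be privately and consistently distinguished from any given stable AR(1) with centered finite-variance innovations.*

This also limits federated learning. Suppose $K$ independent clients each send one private message, and their common model is one of a pair in Theorem 3(a). The log-likelihood ratio of each message is bounded by $2p\varepsilon$, so its Kullback–Leibler divergence is at most $2p\varepsilon(e^{2p\varepsilon}-1)$. Checking stationarity therefore requires $K\gtrsim\varepsilon^{-2}$ clients, however long their series are.

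### 4.2 Roots near Unity and Cointegration

**Corollary 3.** *Let $d=1$ and $p\ge2$, and consider $y_t=ay_{t-1}+\xi_t$ with $N(0,1)$ innovations. Let $a_T=1-\kappa_T$ with $0<\kappa_T\to0$.*

*(a) Consistent private tests of $a=1$ against $a=a_T$ exist if and only if $T\kappa_T\to\infty$. The same holds against $a=1/a_T$.*

*(b) Consistent private tests of $a=a_T$ against $a=1/a_T$ exist if and only if $T\kappa_T^2\to\infty$.*

Thus for $T^{-1}\ll\kappa_T\ll T^{-1/2}$, a private test can establish that there is no unit root, but cannot reliably tell mean reversion from explosion. This is so even though the innovation variance is known.

**Corollary 4 (Superconsistency).** *Let the innovations be standard Gaussian. There are private estimators with the following rates, uniformly over the stated parameter sets.*

*(a) For $y_t=ay_{t-1}+\xi_t$ with $a\in[1/2,1]$,*

$$\hat a-a=O_p\big(\sqrt{(1-a)/T}+1/T\big).$$

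*(b) Let $y_t=(u_t,v_t)\in\mathbb R\times\mathbb R^{d-1}$ with $u_t=u_{t-1}+\xi_{t,1}$, $v_t=\beta u_{t-1}+\xi_{t,2}$ and $\|\beta\|_2\le1$. Then $\hat\beta-\beta=O_p(1/T)$.*

These are the orders of the non-private least-squares errors.

## 5 Conclusion and Discussion

Under innovation-level privacy for unknown dynamics, a Gaussian VAR can be learned only through its spectrum, with each Fourier ordinate protected at about $\varepsilon/(pd)$. The exponential information in an explosive root is lost. The information near a unit root lies in the low frequencies and keeps its rate.

Three questions remain open. First, we have only located the worst-case loss in Corollary 1 between $\log L$ and $L$. Second, Theorem 1 excludes $p=d=1$, where sinusoids are not impulse responses. Third, Algorithm 1 shows what is statistically possible, but we know no efficient implementation of it.

# Appendix

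Section S.1 collects notation and cited results, and Section S.2 states the primary lemmas. Section S.3 proves the main results, and Section S.4 proves the lemmas.

## S.1 Notation and Preliminaries

Let $\mathcal H_k$ be the closure of the set of sums of $k$ impulses. A trajectory $g$ has *order at most $m$* if there are real $q_0,\dots,q_m$, not all zero, with $\sum_iq_ig_{t-i}=0$ for $m<t\le T$. A *run* is a set of consecutive integers. We use four known results.

**(F1)** *Fejér–Riesz theorem* (see Dritschel and Rovnyak, 2010). A $d\times d$ trigonometric polynomial of degree at most $m$ that is positive semidefinite on the unit circle equals $N^\dagger N$ there, for a $d\times d$ polynomial $N$ of degree at most $m$. If it is positive definite with real coefficients, $N$ can be taken real with $\det N\ne0$ on $|z|\le1$.

**(F2)** *Sign patterns* (Warren, 1968; Matoušek, 2002, Theorem 6.2.1). Any $m$ real polynomials of degree at most $b\ge1$ in $r\ge2$ variables realize at most $(50bm)^r$ patterns in $\{-,0,+\}^m$.

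**(F3)** *Quadratic forms* (Boucheron et al., 2013, Example 2.12, applied to real and imaginary parts). If $x$ is circularly symmetric Gaussian with covariance $\preceq I$ and $B$ is Hermitian, then with probability at least $1-2e^{-t}$,

$$|x^\dagger Bx-\mathbb Ex^\dagger Bx|\le2\|B\|_{\rm F}\sqrt t+2\|B\|_{\rm op}t .$$

**(F4)** *Darmois–Skitovich theorem* (Kagan et al., 1973, Chapter 3). Let $X_1,X_2$ be independent. If $a_1X_1+a_2X_2$ and $b_1X_1+b_2X_2$ are independent, then $X_i$ is Gaussian whenever $a_ib_i\ne0$.

Given an $(\varepsilon,\delta)$-private $M$ and a set $S$, put $\phi(y)=1\wedge[\mathbb P\{M(y)\in S\}+\delta/\varepsilon]$. Since $\delta\le(e^\varepsilon-1)\delta/\varepsilon$,

$$\phi(y+g)\le e^\varepsilon\phi(y)\quad\text{for every impulse }g. \tag{2}$$

## S.2 Primary Lemmas

**Lemma 1 (Coupling).** *For every $\theta$, there is a coupling of $y\sim\mathbb P_\theta$ and $\tilde y\sim\mathbb Q_\theta$ under which $y-\tilde y$ has order at most $2n$ almost surely.*

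**Lemma 2 (Trajectories of low order).** *(a) A trajectory of order at most $2n$ lies in $\mathcal G_1$. (b) If $n\ge2$, a trajectory of order at most $m$ lies in $\mathcal H_k$ for some $k\le8m/n+5$.*

**Lemma 3 (Whitening and bands).** *The polynomial $N$ of Section 2.3 exists with $\deg N\le2n$. Under both Whittle laws $x_j$ has covariance $\preceq I_d$, and $\|D_j\|_{\rm F}=h_j$. Each band is a union of at most $19n$ runs.*

**Lemma 4 (Projections).** *Let $J\subset\{0,\dots,T-1\}$ be a union of at most $19n$ runs, with $|J|=\nu\ge1$. Let $\tau_j>0$, let $N$ be a $d\times d$ polynomial of degree at most $2n$, and let $k\ge0$. There is a compact family $\mathcal P$ of orthogonal projections of $\mathbb C^J$, of rank at most $8nk$, such that:*

*(a) for each $g\in\mathcal G_k$, some $\Pi\in\mathcal P$ fixes $(\tau_jN(z_j)\hat g_j)_{j\in J}$;*

*(b) for $0<\eta\le1$, $\mathcal P$ contains an $\eta$-net in operator norm of log-cardinality at most $Cnk\log(2\nu/\eta)$.*

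**Lemma 5 (Separation).** *For a small enough absolute $c_0>0$, the sets $G_i=G(\theta_i,\theta_{1-i})$ satisfy:*

*(a) $y-y'\notin\mathcal G_k$ for all $y\in G_0$ and $y'\in G_1$;*

*(b) $\mathbb Q_i(G_i)\ge1-Ce^{-c\Lambda}$.*

## S.3 Proofs of Main Results

**Proof of Theorem 1.** As in Canonne et al. (2019), we treat large discrepancies by coupling and small ones by a divergence bound.

*Part I (Reduction to Whittle laws).* It suffices to prove $\mathbb P_0\phi\le e^{C(\varepsilon+\Lambda)}(\mathbb P_1\phi)^{1/4}$. Convolving $\phi$ with a narrow Gaussian density preserves (2) and $0\le\phi\le1$. It changes $\mathbb P_i\phi$ arbitrarily little, because $\mathbb P_i$ has a Lebesgue density. We may therefore assume that $\phi$ is continuous.

Then $\phi(y+g)\le e^{k\varepsilon}\phi(y)$ for all $g\in\mathcal H_k$, and Lemma 2(b) gives

$$\phi(y+g)\le e^{8\gamma m+5\varepsilon}\phi(y)\quad\text{if $g$ has order at most }m. \tag{3}$$

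By Lemma 1,

$$\mathbb P_0\phi\le e^{21\varepsilon}\mathbb Q_0\phi,\qquad\mathbb Q_1\phi\le e^{21\varepsilon}\mathbb P_1\phi. \tag{4}$$

*Part II (One frequency).* Let $j\in\mathcal J$ have $h_j\le1/4$. The covariance of $\hat y_j$ under $\mathbb Q_0$, relative to that under $\mathbb Q_1$, has eigenvalues $\lambda_i=(1+\mu_{ji})/(1-\mu_{ji})$. These satisfy $|\lambda_i-1|\le\frac83|\mu_{ji}|\le\frac23$. Direct integration shows that the chi-square divergence of the first law from the second satisfies

$$1+\chi_j^2=\prod_i\{1-(\lambda_i-1)^2\}^{-1}\le e^{13h_j^2}. \tag{5}$$

The Kullback–Leibler divergence is at most $\log(1+\chi_j^2)$. By Pinsker's inequality, the total variation distance is at most $4h_j$. This last bound also holds trivially for $h_j>1/4$.

*Part III (A hybrid law).* Let $\mathbb Q_*$ have independent ordinates, distributed as under $\mathbb Q_0$ on $\mathcal J\setminus\mathcal J_0$ and as under $\mathbb Q_1$ elsewhere. Couple $\mathbb Q_0$ and $\mathbb Q_*$ maximally and independently at each frequency. Let $Z$ count the disagreements in $\mathcal J_0$.

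The two trajectories differ at no more than $Z+n+2$ frequencies in $[0,\pi]$, so their difference has order at most $2Z+4n$. By Part II,

$$\mathbb Ee^{32\gamma Z}\le\exp\Big\{(e^{32\gamma}-1)\sum_{j\in\mathcal J_0}4h_j\Big\}\le e^{C\Lambda},$$

because $\gamma h_j\le2h_j(h_j\wedge\gamma)$ on $\mathcal J_0$. Now (3), the Cauchy–Schwarz inequality and $\phi^2\le\phi$ give

$$\mathbb Q_0\phi\le e^{37\varepsilon+C\Lambda}(\mathbb Q_*\phi)^{1/2}.$$

On $\mathcal J\setminus\mathcal J_0$ we have $h_j\le\gamma/2\le1/4$. Hence (5) and Cauchy–Schwarz give $\mathbb Q_*\phi\le e^{13\Lambda/2}(\mathbb Q_1\phi)^{1/2}$. Combining these two bounds with (4) proves the theorem. ∎

**Proof of Theorem 2.** The sets $G(\theta,\theta')+\mathcal G_m$ are $\sigma$-compact, so the scores are measurable. Impulses lie in $\mathcal G_1$, so one impulse changes each $S_\theta$ by at most one. Each weight and the normalizing sum then change by a factor of at most $e^{\varepsilon/2}$. This proves privacy.

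By Lemmas 1 and 2(a), we may couple $y$ with $\tilde y\sim\mathbb Q_\theta$ so that $y-\tilde y\in\mathcal G_1$. Let $E$ be the event that $\tilde y\in G(\theta,\theta')$ for all $\theta'$ with $\rho(\theta,\theta')\ge x$. Since $\Lambda\ge\rho\log2$, Lemma 5(b) bounds $\mathbb P(E^c)$ by a sum of the required form.

On $E$, we have $s_{\theta,\theta'}(y)\le1$ for those $\theta'$. For all other $\theta'$, truncation gives $s_{\theta,\theta'}(y)\le c_0x/\varepsilon$. Thus $\varepsilon S_\theta(y)\le1+c_0x$.

Now let $\rho=\rho(\theta,\theta')\ge2x$. If $y\in G(\theta',\theta)+\mathcal G_m$, then $\tilde y\in G(\theta',\theta)+\mathcal G_{m+1}$. On $E$, Lemma 5(a) then forces $m\ge k(\theta,\theta')$. Hence $\varepsilon S_{\theta'}(y)\ge c_0\rho-1$, and $\theta'$ is selected with probability at most

$$e^{\varepsilon(S_\theta-S_{\theta'})/2}\le e^{1-c_0\rho/4}.$$

Summing over $\theta'$ completes the proof. ∎

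**Proof of Corollary 1.** A test either has type I error at least $1/2$, or accepts with probability at least $1/2$ under $\theta_0$. In the second case, apply Theorem 1 to the acceptance event. For the upper bound we may assume $\Lambda>0$, and we apply Theorem 2 with $\Theta=\{\theta_0,\theta_1\}$ and $x=\rho/2$. The last claim follows from $\gamma\sum h_j^2\le\Lambda\le\sum h_j^2$. ∎

**Proof of Proposition 1.** Here $h_j=3/5$ and $\gamma=\varepsilon/2$, so $\Lambda\asymp\varepsilon T$.

For $r\in[R]$, split $[T]$ into consecutive blocks of length $2^r$. Let $\mathcal E_r$ be the orthonormal basis of $\mathbb R^T$ formed by the vectors

$$2^{-r/2}\{\cos(2\pi jt/2^r)+\sin(2\pi jt/2^r)\},\qquad0\le j<2^r,$$

each restricted to one block. For $b\in\mathcal E_r$ and $b'\in\mathcal E_{r'}$, Hölder's inequality gives $\langle b,b'\rangle^2\le2\cdot2^{-|r-r'|}$. Using Parseval's identity in each basis,

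$$\sum_{r'}\sum_{b'\in\mathcal E_{r'}}\langle b,b'\rangle^4\le6. \tag{6}$$

Moreover, $\{1-2\cos(2\pi j/2^r)z+z^2\}\,b(z)$ has at most four nonzero coefficients. So every multiple of $b$ is a sum of four impulses.

Let $x\sim N(0,I_T)$, and let $f(x)$ be the rejection probability of a private test on the data $\sigma x$. One impulse changes a rejection probability by at most $\varepsilon+\delta$. Hence $f$ oscillates by at most $w=4(\varepsilon+\delta)$ along any line parallel to a basis vector. The Efron–Stein inequality gives $\operatorname{var}f\le Tw^2/2$.

Let $a^2=\log R$, and let $H_m$ be the monic Hermite polynomials. Define

$$\psi(u)=\frac2{a^2}\big\{e^{-a^2/2}\cosh(au)-1\big\}=H_2(u)+\zeta(u),\qquad\zeta=\frac2{a^2}\sum_{m\ge2}\frac{a^{2m}}{(2m)!}H_{2m}.$$

Let $Z,Z'$ be jointly Gaussian standard variables with correlation $\varrho$. Then $\mathbb E\psi(Z)=0$, $\mathbb E|\psi(Z)|\le4/a^2$, and by orthogonality $\mathbb E\zeta(Z)\zeta(Z')\le4R\varrho^4/a^4$. Averaging Parseval's identity over the bases gives

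$$\|x\|_2^2-T=\frac1R\sum_{r}\sum_{b\in\mathcal E_r}\psi(\langle b,x\rangle)-Y,\qquad Y=\frac1R\sum_{r}\sum_{b\in\mathcal E_r}\zeta(\langle b,x\rangle).$$

Conditioning on the component of $x$ orthogonal to $b$ yields $|\mathbb Ef(x)\psi(\langle b,x\rangle)|\le4w/a^2$. Also $\mathbb EY=0$, and (6) gives $\mathbb EY^2\le24T/a^4$. Thus $|\mathbb EfY|\le4wT/a^2$. For $\sigma\in[1,2]$,

$$\Big|\frac{d}{d\sigma}\mathbb Ef\Big|=\sigma^{-1}\big|\mathbb Ef(x)(\|x\|_2^2-T)\big|\le\frac{8wT}{\log R}.$$

Integrating over $\sigma$ proves the claim. ∎

**Proof of Theorem 3.** Drive $y$ and $y^\circ$ by the same innovations on $[T]$, and restrict $y^\circ$ to $[T]$. The coefficients of $\mathcal A(z)\{y(z)-y^\circ(z)\}$ vanish in degrees $p+1,\dots,T$. Thus $y-y^\circ$ is a sum of $p$ impulses of the model itself. Applying (2) $p$ times for each model proves (a).

For (b), constants may depend on the models. Choose a bounded Lipschitz function of finitely many consecutive observations whose stationary means $m_0,m_1$ differ by $4a>0$. Let $\bar f(y)$ be its time average. For large $T$ and a constant $K$,

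$$|\bar f(y)-\bar f(y')|\le K\|y-y'\|_2/\sqrt T .$$

Fix $k>2p$, and take $\mathcal P$ from Lemma 4 with $J=\{0,\dots,T-1\}$, $\tau_j=1$ and $N=I_d$. Set

$$G_i=\Big\{y:\ |\bar f(y)-m_i|\le a,\ \ \sup_{\Pi\in\mathcal P}\|\Pi\hat y\|_2\le\frac{a\sqrt T}{2K}\Big\}.$$

Suppose $y\in G_0$, $y'\in G_1$ and $y-y'\in\mathcal G_k$. Lemma 4(a) gives $\|y-y'\|_2\le a\sqrt T/K$, so $|m_0-m_1|\le3a$. This is a contradiction, so the two sets are separated.

We next show that $y^\circ\in G_i$ with probability tending to one under model $i$. The ergodic theorem gives the first condition. For the second, split each innovation into a bounded centered part and a remainder with second moment at most $\eta$. The remainder contributes a trajectory with expected squared norm at most $C\eta T$.

The bounded part contributes a trajectory of norm $O(\sqrt T)$. By Hoeffding's inequality and $\sum_h\|\Psi_h\|_{\rm op}<\infty$, its unit linear functionals are sub-Gaussian uniformly in $T$. Take a $1/T$-net of $\mathcal P$, which has $T^{O(1)}$ elements of bounded rank. A union bound over orthonormal bases of their ranges shows that this part contributes $O_p(\sqrt{\log T})$ to the supremum. Since $\eta$ is arbitrary, the supremum is $o_p(\sqrt T)$.

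Finally, let $s(y)=k\wedge\inf\{m:y\in G_0+\mathcal G_m\}$, and reject with probability $\{1+e^{-\varepsilon(s(y)-k/2)}\}^{-1}$. This test is private, since an impulse changes $s$ by at most one. With probability tending to one, $s\le p$ under model 0 and $s\ge k-p$ under model 1. Both errors are therefore at most $e^{-\varepsilon(k/2-p)}+o(1)$. Letting $k$ grow slowly with $T$ proves (b). ∎

**Proof of Corollary 2.** (a) Without unit roots, $\Omega_\theta\succ0$. Take the real factor $N$ in (F1). The model with lag polynomial $N(0)^{-1}N(z)$ and covariance $\{N(0)^\top N(0)\}^{-1}$ is stable and has the same $\Omega$. The two Gaussian stationary solutions have the same law, so Theorem 3(a) applies.

(b) Suppose the coefficients $|a|>1$ and $|b|<1$ have a common stationary law, that of a process $X$. The lag-one autocorrelation forces $b=1/a$. By the explosive model, $X_t$ and $\xi_t=X_t-aX_{t-1}$ are independent. By the stable model, so are

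$$X_{t-1}=(X_t-\xi_t)/a\quad\text{and}\quad X_t-bX_{t-1}=(1-a^{-2})X_t+a^{-2}\xi_t .$$

By (F4), $\xi_t$ is Gaussian, a contradiction. Theorem 3(b) now applies. ∎

**Proof of Corollaries 3 and 4.** Write $H=\sum_jh_j^2$ and $s=2\sin(\omega/2)$. Consider AR(1) coefficients $1-\kappa$ and $1-\kappa'$, with $0\le\kappa'<\kappa\le1/2$. Since $\Omega_a=(1-a)^2+as^2$, the discrepancy at $\omega\in(0,\pi)$ satisfies

$$h\asymp\frac{(\kappa-\kappa')\,|\kappa+\kappa'-s^2|}{\kappa^2+\omega^2}.$$

This is at most $C(\kappa-\kappa')\{1+\kappa/(\kappa^2+\omega^2)\}$ everywhere. It is at least $c(\kappa-\kappa')/\kappa$ for $\omega\le\kappa$, which covers at least $T\kappa/(2\pi)-1$ frequencies. Comparing the sum with an integral, and using $(\kappa-\kappa')^2/\kappa\asymp(\sqrt\kappa-\sqrt{\kappa'})^2$, gives

$$cT(\sqrt\kappa-\sqrt{\kappa'})^2-C\le H\le CT(\sqrt\kappa-\sqrt{\kappa'})^2. \tag{7}$$

With $\kappa'=0$, Corollary 1 yields Corollary 3(a) for $a_T$.

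For scalar models, $h=\tanh\{\frac12|\log(\Omega_1/\Omega_0)|\}$ and $\Omega_{1/a}=\Omega_a/a^2$. Replacing $a_T$ by $1/a_T$ thus changes $\sqrt H$ by $O(\kappa_T\sqrt T)=o(\sqrt{T\kappa_T})$, which completes Corollary 3(a). For $a_T$ against $1/a_T$, every $h_j\asymp\kappa_T$, which proves Corollary 3(b).

In the cointegrated model, $\Omega_\beta^{-1}\Omega_{\beta'}$ is similar to $V^\dagger V$, where $V=\mathcal A_{\beta'}\mathcal A_\beta^{-1}=I+ve_1^\top$. Here $v\perp e_1$ has norm $r=\|\beta-\beta'\|_2/s$. The eigenvalues other than $1$ are $\lambda^{\pm1}$, with $\lambda+\lambda^{-1}=2+r^2$. Hence $\bar h^2=2r^2/(4+r^2)$ and $h_j^2\asymp1\wedge(T\|\beta-\beta'\|_2/j)^2$. Summing over $j$,

$$cT\|\beta-\beta'\|_2-C\le H\le CT\|\beta-\beta'\|_2. \tag{8}$$

Reparametrize the two families by $\eta=\sqrt{T(1-a)}$ and $\eta=T\beta$. Run Algorithm 1 on the models whose $\eta$ has integer coordinates. If $pd=1$, run it with $p=2$, which only strengthens privacy.

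With constants now depending on $\varepsilon,p,d$, (7) and (8) give $\rho\ge c\|\eta-\eta'\|_2^{1/2}-C$. The sum in Theorem 2 therefore tends to zero as $x\to\infty$, uniformly in $T$. So $\hat\eta-\eta=O_p(1)$ uniformly on the grid. Any other parameter is within bounded distance of a grid point, and that pair has $\Lambda\le H\le C$. Theorem 1 transfers the tightness to it. Returning to $a$ and $\beta$ proves Corollary 4. ∎

## S.4 Proofs of Primary Lemmas

**Proof of Lemma 1.** The claim is trivial if $T\le2n$. Otherwise define

$$\Phi(z)=z^p\mathcal A(1/z)^\top\Sigma^{-1}\mathcal A(z)=\sum_{i=0}^{2p}\Phi_iz^i,\qquad w_t=\sum_{i}\Phi_iy_{t-i}\quad(2p<t\le T).$$

Write $\Omega_\theta(\omega)=\sum_{|l|\le p}\Omega^{(l)}e^{\mathrm il\omega}$, with $\Omega^{(l)}=0$ for $|l|>p$.

Under $\mathbb P_\theta$, $w$ is the moving average of the innovations with filter $z^p\mathcal A(1/z)^\top\Sigma^{-1}$. It is centered Gaussian with $\mathbb Ew_tw_s^\top=\Omega^{(t-s)}$.

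Under $\mathbb Q_\theta$, we have $w_t=T^{-1/2}\sum_{j=0}^{T-1}z_j^{p-t}\Omega_\theta(\omega_j)\hat y_j$. Since $\Omega\Omega^+\Omega=\Omega$,

$$\mathbb Ew_tw_s^\top=\frac1T\sum_{j=0}^{T-1}\Omega_\theta(\omega_j)z_j^{s-t}=\Omega^{(t-s)} .$$

There is no aliasing, because $|t-s|<T-p$.

Thus $w$ has the same law in both cases. Couple $y$ and $\tilde y$ to have the same $w$. Their difference $g$ satisfies $\sum_i\Phi_ig_{t-i}=0$ for $2p<t\le T$. Now apply the filter $\operatorname{adj}\Phi$, of degree at most $2p(d-1)$. This shows that the nonzero polynomial $\det\Phi$, of degree at most $2n$, annihilates $g$ for $2n<t\le T$. ∎

**Proof of Lemma 2.** We first show that a trajectory of order at most $m$ is a limit of trajectories

$$[zu/q]_T,\qquad q(0)=1,\quad\deg q\le m,\quad\deg u<m. \tag{9}$$

For $T\le m$, take $q=1$. If $T>m$ and the recurrence has $q_0\ne0$, then the trajectory itself has the form (9). In general, the $(T-m)\times T$ matrix of the recurrence has full row rank for every nonzero $q$. Its kernel is therefore continuous in $q$, and we may perturb $q_0$. This proves the claim and part (a).

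For (b), let $\ell=\lfloor(n+1)/3\rfloor$, so that $n/4\le\ell\le n/2$. We claim that

$$[z^su/q]_T\in\mathcal H_2\quad\text{if }s\ge2,\ q(0)=1,\ \deg q\le2\ell,\ \deg u<\ell. \tag{10}$$

For $d=1$, this follows from

$$\frac{z^su}{q}=\lim_{\eta\to0}\frac1\eta\Big\{\frac{z^s}{q(1-\eta u)}-\frac{z^s}q\Big\},$$

since both denominators have nonzero constant term and degree at most $3\ell-1\le p$.

For $d\ge2$, assume without loss of generality that $1\in\mathcal I$. Consider $f=(e_1+zu)/q=\sum_{t\ge0}f_tz^t$, where $q(0)=1$, $\deg q\le n$ and $\deg u<n-p$. Let $X_t\in\mathbb R^n$ stack $f_{t-1},\dots,f_{t-p}$, with $f_t=0$ for $t<0$.

Suppose $X_1,\dots,X_n$ are linearly independent. Choose $B\in\mathbb R^{d\times n}$ with $BX_t=f_t$ for $t\in[n]$, and let $\mathcal B$ be its lag polynomial. Then $\mathcal Bf-e_1=O(z^{n+1})$. But $q(\mathcal Bf-e_1)$ is a polynomial of degree at most $n$, so it vanishes. Hence $f=\mathcal B^{-1}e_1$, and $[z^{s-1}f]_T$ is an impulse.

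The determinant of $(X_1,\dots,X_n)$ is a polynomial in the coefficients of $q$ and $u$. It is nonzero at $q=1$, $f=\sum_{i=1}^dz^{(i-1)p}e_i$, where the $X_t$ are the standard basis vectors. So independence holds on a dense set, and $[z^{s-1}f]_T\in\mathcal H_1$ for all $(q,u)$. Subtracting the case $u=0$ proves (10), because $\ell\le n/2\le n-p$.

Now take a trajectory of the form (9). One impulse removes its first entry, leaving $[z^2u'/q]_T$ with $\deg u'<m$. Let $r=\lceil m/(2\ell)\rceil$. By closure, we may assume that $q$ has degree exactly $2\ell r$ and simple roots. It then factors into $r$ coprime real polynomials $q_i$ of degree $2\ell$, with $q_i(0)=1$.

Partial fractions give $u'/q=\sum_iu_i/q_i$ with $\deg u_i<2\ell$. Splitting each $u_i$ at degree $\ell$ produces $2r$ terms of the form (10). The total number of impulses is $4r+1\le8m/n+5$. ∎

**Proof of Lemma 3.** Wherever $\Omega_0$ and $\Omega_1$ are nonsingular,

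$$\Omega_0\operatorname{adj}(\Omega_0+\Omega_1)\,\Omega_1=\det(\Omega_0+\Omega_1)\,(\Omega_0^{-1}+\Omega_1^{-1})^{-1}\succ0 .$$

The left side is a trigonometric polynomial of degree at most $p(d+1)\le2n$. By continuity it is positive semidefinite everywhere, so (F1) gives $N$.

The matrix $W_j=\tau_jN(z_j)$ satisfies $W_j^\dagger W_j=(h_j/\bar h_j)(\Omega_0^{-1}+\Omega_1^{-1})^{-1}$. Therefore the two covariances of $x_j$ sum to $(h_j/\bar h_j)I_d\preceq I_d$. Their difference has eigenvalues $(h_j/\bar h_j)\mu_{ji}$, so $\|D_j\|_{\rm F}=h_j$.

For $0<a<1$, the condition $h_j>a$ is equivalent to positivity at $\omega_j$ of

$$\operatorname{tr}\big[\{\operatorname{adj}(\Omega_0+\Omega_1)(\Omega_1-\Omega_0)\}^2\big]-a^2\det(\Omega_0+\Omega_1)^2 .$$

This real trigonometric polynomial has degree at most $2n$. It either vanishes identically or has at most $4n$ zeros. A band is determined by two such polynomials and at most $n$ excluded frequencies. These divide $(0,\pi)$ into at most $18n+1$ points and intervals, on each of which membership is constant. ∎

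**Proof of Lemma 4.** For $k=0$, take $\mathcal P=\{0\}$. Let $k\ge1$.

*Part I (Parametrization).* Let $g$ have the form (1) with $q(z_j)\ne0$ for all $j$. Such trajectories are dense among those of the form (1). We have

$$q(z)g(z)=z^su_1(z)+z^{T+1}u_2(z),\qquad\deg u_1,\deg u_2<2n .$$

Recall that $z_j^T=1$. For a sum $g$ of $k$ such trajectories, each of the $d$ coordinates of $(\tau_jN(z_j)\hat g_j)_{j\in J}$ therefore lies in the span of the $8nk$ vectors

$$\big(\tau_jz_j^{s_a+r}/q_a(z_j)\big)_{j\in J},\qquad a\in[2k],\quad0\le r<4n,$$

for suitable integers $s_a$ and denominators $q_a$.

If $j$ lies in the run starting at $j_b$, then $z_j^{s_a}=\zeta_{ab}w_a^{j-j_b}$, with $\zeta_{ab}=z_{j_b}^{s_a}$ and $w_a=z_1^{s_a}$. After rescaling columns, the span is the column space of the matrix $X$ with entries

$$X_{j,(a,r)}=\tau_jz_j^r\,\zeta_{ab}\,w_a^{j-j_b}\prod_{j'\in J\setminus\{j\}}q_a(z_{j'}).$$

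Now let $\zeta_{ab}$ and $w_a$ range over $\mathbb C$, and let the nonconstant coefficients of $q_a$ range over $\mathbb R$. The entries of $X$ become polynomials of degree at most $2\nu$ in at most $Cnk$ real variables.

*Part II (The family).* Choose a set $X_0$ of columns that is linearly independent at some parameter value, and whose size is the maximal rank of $X$. The polynomial $\Delta=\det(X_0^\dagger X_0)$ is positive on a dense set. On this set, the orthogonal projection onto the column space of $X$ is

$$\Pi=X_0\operatorname{adj}(X_0^\dagger X_0)X_0^\dagger/\Delta .$$

Let $\mathcal P$ be the closure of these projections. It is compact, so the union of the ranges of $\Pi\otimes I_d$ over $\Pi\in\mathcal P$ is closed. Taking limits first in the parameters and then in $g$ proves (a).

*Part III (Counting).* The real and imaginary parts of the entries of $\Pi$ are $2\nu^2$ ratios $R_i/\Delta\in[-1,1]$, where $R_i$ and $\Delta$ have degree at most $4\nu^2$. Consider the polynomials $R_i-a\Delta$, for $a\in[-1,1]$ a multiple of $\eta/(2\nu)$. There are at most $10\nu^3/\eta$ of them.

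Two parameter values with $\Delta>0$ and the same sign pattern give projections within Frobenius distance $\eta/\sqrt2$. Choosing one such value per pattern gives an $\eta$-net of $\mathcal P$. By (F2), it has at most $(2000\nu^5/\eta)^{Cnk}$ elements, which proves (b). ∎

**Proof of Lemma 5.** Put $w_l=2^{-l}\gamma$ and

$$B_l(\Pi)=U_{(l)}-\Pi^\perp U_{(l)}\Pi^\perp=U_{(l)}\Pi+\Pi U_{(l)}\Pi^\perp .$$

On $\mathcal J_l$ we have $\|U_j\|_{\rm F}\le w_l$ and $\|D_j\|_{\rm F}\le1$. Because $\Pi$ acts as $\Pi\otimes I_d$,

$$\|U_{(l)}\Pi\|_{\rm F}^2=\sum_{j\in\mathcal J_l}\Pi_{jj}\|U_j\|_{\rm F}^2\le8nk\,w_l^2,\qquad\|D_{(l)}\Pi\|_{\rm F}^2\le8nk .$$

It follows that

$$\|B_l\|_{\rm F}\le2w_l\sqrt{8nk},\qquad\|B_l\|_{\rm op}\le2w_l,\qquad|\operatorname{tr}(B_lD_{(l)})|\le16nk\,w_l. \tag{11}$$

*Part (a).* We have $\sum_j\operatorname{tr}(U_jD_j)=\Lambda$ and $\varepsilon k\le c_0\Lambda/\log2$. For $c_0\le1/100$, (11) gives

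$$\mathbb Q_0F_{\boldsymbol\Pi}-\mathbb Q_1F_{\boldsymbol\Pi}\ge\Lambda-32\varepsilon k>\Lambda/2\quad\text{for every }\boldsymbol\Pi .$$

If $y-y'\in\mathcal G_k$, Lemma 4(a), applied in each band, gives a $\boldsymbol\Pi$ with $F_{\boldsymbol\Pi}(y)=F_{\boldsymbol\Pi}(y')$. This is impossible when $y\in G_0$ and $y'\in G_1$.

*Part (b).* We may assume that $\Lambda$ exceeds a large absolute constant. Work under $\mathbb Q_i$, and let $t=c_1\Lambda$. Write

$$F_{\boldsymbol\Pi}=\sum_jx_j^\dagger U_jx_j-\sum_lx_{(l)}^\dagger B_l(\Pi_l)x_{(l)} .$$

We have $\sum_j\|U_j\|_{\rm F}^2\le\Lambda$ and $\|U_j\|_{\rm op}\le1$. For small $c_1$, (F3) shows that the first sum is within $\Lambda/8$ of its mean, except with probability $2e^{-t}$.

For the second sum, note that $\nu_l=|\mathcal J_l|\le4^{l+1}\Lambda/\gamma^2$ and $d\le1/\gamma$. By Lemma 4(b), $\mathcal P_l$ has a net of radius $\eta_l=1/(\nu_ld)$ and log-cardinality at most $Cnk(l+L)$. By (F3), (11) and a union bound, the following two statements hold except with probability $4e^{-t-l}$.

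- At every net point, $x_{(l)}^\dagger B_l(\Pi)x_{(l)}$ is within $Cw_l\{t+l+nk(l+L)\}$ of its mean.
- $\|x_{(l)}\|_2^2\le2\nu_ld+3(t+l)$.

Moving $\Pi$ by $\eta_l$ changes $B_l(\Pi)$ by at most $2\eta_lw_l$ in operator norm. The centered form then changes by at most

$$2\eta_lw_l\big(\|x_{(l)}\|_2^2+\nu_ld\big)\le6w_l(1+t+l).$$

Now sum over $l$. Except with probability $Ce^{-t}$, and uniformly in $\boldsymbol\Pi$, the second sum deviates from its mean by at most

$$C\gamma(1+t+nkL)\le C(1+c_1\Lambda+c_0\Lambda).$$

This is at most $\Lambda/8$ when $c_0,c_1$ are small and $\Lambda$ is large. Hence $\mathbb Q_i(G_i)\ge1-Ce^{-c_1\Lambda}$. ∎
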